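# Limits of Posterior Contraction for Gaussian Process Priors on Cholesky Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying covariance matrix $\Sigma_0(t)$ can be modeled by placing a Gaussian process prior on its Cholesky factor. Lan et al. (2017) state that the posterior contracts in Hellinger distance, at the rate given by the concentration function, whenever the true factor lies in the support of the prior. We show that this is false and determine how much of it can be kept. Take the squared exponential prior with fixed hyperparameters, $n$ equally spaced times, at least two trials, and true standard deviation $\exp(-t^{-\beta})$. The posterior is consistent for $\beta<1$. For $\beta>1$ its Hellinger distance from the truth tends to the largest possible value, and the variance under the posterior is $n^{\beta(3-\beta)/(\beta+2)+o(1)}$ at all but a vanishing fraction of the times. We then treat general continuous factors on a randomly shifted grid. Consistency holds for all fully supported Gaussian priors and all numbers of trials exactly when $\int\log\det\Sigma_0>-\infty$. If $\Sigma_0$ never loses more than one rank, the stated rate holds for all Gaussian priors supporting the truth and all numbers of trials exactly when $\int\operatorname{tr}\Sigma_0^{-1}<\infty$.

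## 1 Introduction

Dynamic covariance models have to respect positive definiteness at every time. A convenient solution is to write $\Sigma(t)=L(t)L(t)^{\mathsf T}$ and give the factor an unconstrained Gaussian process (GP) prior. Versions of this idea underlie the Wishart processes of Wilson and Ghahramani (2011), the covariance regression of Fox and Dunson (2015), and the framework of Lan et al. (2017). Such priors can approximate covariances that approach singularity, as happens when a signal fades out or two channels synchronize. This paper asks whether the posterior can learn them.

Theorem 2.2 of Lan et al. (2017) answers yes. It carries over the rates of van der Vaart and van Zanten (2008) and asks only that the true factor belong to the support of the prior. Its proof, however, uses a lemma in which the diagonals of both factors being compared are bounded away from zero. The theorem does not assume this of the truth, and a Gaussian prior does not provide it. Related later results exclude degeneracy explicitly. Lan (2019) assumes a lower bound on each dynamic eigenvalue, and Hardcastle, Roy and Samartsidis (2026) assume positive idiosyncratic variances.

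Posterior inconsistency is well known for specially chosen priors (Diaconis and Freedman, 1986; Barron, Schervish and Wasserman, 1999; see also Bariletto and Walker, 2025). Our main example uses the standard squared exponential kernel. The closest earlier idea is that this kernel turns exact local information into global information. Yarotsky (2013) used that property to obtain inconsistency in noiseless optimization, and Karvonen and Oates (2026) use it to show that conditional variances are overconfident. In our model no observation is exact. The posterior itself selects how many observations to fit almost exactly, and we compute that number to first order.

The contributions are:

- (a.) a counterexample to the contraction theorem with a smooth truth and the squared exponential kernel, together with the asymptotic shape of its posterior;
- (b.) a necessary and sufficient condition on the truth for consistency under all fully supported Gaussian priors and all numbers of trials;
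- (c.) a proof of the stated rate under an integrability condition, which is also necessary in the same universal sense when the truth loses at most one rank.

Section 2 describes the model. Section 3 gives the counterexample and Section 4 the two characterizations. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Dynamic Modeling of the Cholesky Factor

Let $\mathcal L$ be the space of lower triangular $D\times D$ matrices, of dimension $q=D(D+1)/2$, with Frobenius norm $|\cdot|$. Let $\mathbb B=C([0,1];\mathcal L)$ with $\|L\|=\sup_t|L(t)|$. Using the entrywise supremum norm instead changes rates only by constants.

Throughout, the true factor $L_0\in\mathbb B$ has nonnegative diagonal entries that are positive almost everywhere, and $\Sigma_0=L_0L_0^{\mathsf T}$. At each time
$$t_i=(i-u)/n,\qquad i=1,\dots,n,$$
we observe $M$ trials from $\mathcal N_D(0,\Sigma_0(t_i))$, all independent. Both $D$ and $M$ are fixed. The *regular grid* has $u=0$. The *shifted grid* has an observed offset $u$ that is uniform on $(0,1)$. The shift avoids arithmetic coincidences between the grid and the zeros of $\det\Sigma_0$.

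**Definition 1 (Gaussian prior).** A *Gaussian prior* $\Pi$ is the law of $L=I+W$, where $W$ is a centered Gaussian element of $\mathbb B$ that does not depend on $n$. It is *fully supported* if its support is $\mathbb B$. If $\mathbb H$ is the reproducing kernel Hilbert space (RKHS) of $W$, the concentration function is
$$\phi(\varepsilon)=\inf\{\|g\|_{\mathbb H}^2:\ \|I+g-L_0\|<\varepsilon\}-\log \mathrm P(\|W\|<\varepsilon).$$

**Definition 2 (Admissible rate).** A sequence $\varepsilon_n\to0$ is *admissible* if $\varepsilon_n\ge n^{-1/2}$ and $\phi(\varepsilon_n)\le n\varepsilon_n^2$.

If $L_0$ is in the support, then $\phi$ is finite and admissible rates exist. Write $h^2(\Sigma,\Sigma')=\int(\sqrt{p}-\sqrt{p'})^2\in[0,2]$ for the squared Hellinger distance between centered normal laws. With $\Sigma=LL^{\mathsf T}$, put
$$d_n^2=d_n^2(L,L_0)=\frac1n\sum_{i=1}^n h^2(\Sigma(t_i),\Sigma_0(t_i)).$$
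Let $\Pi_n$ be the posterior, and let $\mathrm E$ average over the data and the offset. The conclusion of Theorem 2.2 of Lan et al. (2017) is
$$\mathrm E\,\Pi_n(d_n>K_n\varepsilon_n)\to0\quad\text{for all admissible }\varepsilon_n\text{ and all }K_n\to\infty.\tag{1}$$
It implies *consistency*, meaning that $\mathrm E\,\Pi_n(d_n>\varepsilon)\to0$ for every $\varepsilon>0$.

## 3 Explosion and Collapse under the Squared Exponential Prior

Let the entries of $W$ be independent GPs with kernel $\gamma\exp\{-(t-t')^2/(2\rho^2)\}$, where $\gamma,\rho>0$ are fixed. This prior is fully supported. For $\beta>0$, let the $(1,1)$ entry of $L_0$ be $\sigma_0$, and define $\theta$, by
$$\sigma_0(t)=\exp(-t^{-\beta}),\ \ \theta=1/\beta\quad(M\ge2);\qquad \sigma_0(t)=\exp(-e^{t^{-\beta}}),\ \ \theta=0\quad(M=1).$$
The other diagonal entries are positive on $[0,1]$, and the off-diagonal entries are arbitrary continuous functions. For instance, $L_0=\operatorname{diag}(\sigma_0,1,\dots,1)$ is infinitely differentiable, and its covariance is positive definite for every $t>0$. Set
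$$\alpha_*=\frac{2\beta-1}{1+2\theta},\qquad \kappa=\frac{\beta-\alpha_*}{2},\qquad m=\frac{\log n}{\log\log n}.$$

**Theorem 3.1 (Explosion and collapse).** *Consider this prior and truth on the regular grid.*

1. *If $M\ge2$ and $\beta<1$, the posterior is consistent.*
2. *Let $M\ge1$ and $\beta>1$. For every $\varepsilon>0$, the posterior probability of the following event tends to one in probability: there is a number $c$ with $|c-\kappa|\le\varepsilon$ such that*
$$\big|\log|l_{11}(t_i)|-c\log n-\alpha_*m\log t_i\big|\le\varepsilon m\quad\text{for all but }\varepsilon n\text{ indices }i.\tag{2}$$
*Moreover, $\mathrm E\,\Pi_n(d_n^2>2-\varepsilon)\to1$.*

*Proof.* See Section A for part 1 and Section C for part 2. ∎

**Remark 1.** Part 2 says that $\Sigma_{11}(t_i)=n^{2\kappa+o(1)}$ at most times, where
$$2\kappa=\frac{\beta(3-\beta)}{\beta+2}\quad(M\ge2),\qquad 2\kappa=1-\beta\quad(M=1).$$
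With several trials, the variance explodes for $1<\beta<3$ and collapses for $\beta>3$. For $\beta=2$ it is $n^{1/2+o(1)}$, although the true variance is below one.

**Remark 2.** Making $l_{11}$ nearly vanish at the $k$th time raises the log marginal likelihood by order $(n/k)^\beta$. When $\beta>1$, this outweighs the fit to the bulk of the data. The posterior therefore collects about $\alpha_*m$ near-zeros close to the origin. Analyticity then forces the shape $t^{\alpha_*m}$ across the interval.

## 4 Exact Conditions for Posterior Contraction

We now return to general $L_0$ and use the shifted grid.

**Theorem 4.1 (Consistency).**

1. *If $\int_0^1\log\det\Sigma_0>-\infty$, every fully supported Gaussian prior gives a consistent posterior, for every $M\ge1$.*
2. *Otherwise, for every $M>q$ there is a fully supported Gaussian prior with $\limsup_n\mathrm E\,\Pi_n(d_n>c_D)=1$. Here $c_D>0$ depends only on $D$.*

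*Proof.* See Sections A and B. ∎

**Theorem 4.2 (Contraction rate).** *Let $M\ge1$.*

1. *If $\int_0^1(\det\Sigma_0)^{-1}<\infty$, then (1) holds for every Gaussian prior with $L_0$ in its support.*
2. *If $\int_0^1\operatorname{tr}\Sigma_0^{-1}=\infty$ and $\int_0^1\log\det\Sigma_0>-\infty$, there are a fully supported Gaussian prior, an admissible $\varepsilon_n$ and $K_n\to\infty$ with $\limsup_n\mathrm E\,\Pi_n(d_n>K_n\varepsilon_n)=1$.*

*Proof.* See Sections A and B. ∎

**Corollary 4.3.** *Suppose $\operatorname{rank}\Sigma_0(t)\ge D-1$ for all $t$. Then (1) holds for all $M$ and all Gaussian priors supporting $L_0$ if and only if $\int_0^1\operatorname{tr}\Sigma_0^{-1}<\infty$.*

*Proof.* The trace of the adjugate of $\Sigma_0$ is continuous and positive, so $\operatorname{tr}\Sigma_0^{-1}\asymp1/\det\Sigma_0$. Apply Theorem 4.2 and part 2 of Theorem 4.1. ∎

**Remark 3.** If $L_0$ is nonsingular on all of $[0,1]$, the proof of Theorem 4.2(1) works for any design. The conclusion of Lan et al. is therefore correct in that case, with no truncation of the prior. In contrast, two unit-variance channels with correlation $1-t$ already violate (1) for some prior.

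**Remark 4.** For a spectral density, these two integrals give Szegő's condition for imperfect prediction and Kolmogorov's condition for imperfect interpolation (see Rozanov, 1967). Our proofs do not use that theory.

## 5 Conclusion

Support in the uniform norm is not enough for a Gaussian prior on a Cholesky factor to learn a covariance function. One flat zero can corrupt the posterior across the whole interval. Guarantees that hold for all priors are governed by the integrability of $\log\det\Sigma_0$ and, when at most one rank is lost, of $\operatorname{tr}\Sigma_0^{-1}$.

Our results concern fixed Gaussian priors, as does the theorem they examine. They make no claim about hyperpriors, nuggets, or the unit-vector processes of Lan et al. The priors in the negative parts of Section 4 depend on the truth and fail along subsequences, whereas Theorem 3.1 uses a standard prior and holds along the full sequence. We leave open the boundary case $\beta=1$, part 2 of Theorem 4.1 for $M\le q$, and the exact rate condition when two or more ranks are lost.

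---

# SUPPLEMENTARY MATERIAL

Write $R=L_0^{-1}$ and $A_i=A_i(L)=R(t_i)L(t_i)$. Then $|R|^2=\operatorname{tr}\Sigma_0^{-1}\lesssim1/\det\Sigma_0$. The Hellinger distance $h_i$ and the Kullback–Leibler divergence $\mathrm{KL}_i$ from the truth to the model at $t_i$ equal those from $\mathcal N(0,I)$ to $\mathcal N(0,A_iA_i^{\mathsf T})$.

Let $\Lambda(L)$ be the likelihood ratio of $L$ to $L_0$, and put $\Lambda[B]=\int_B\Lambda\,d\Pi$. Each $L(t_i)$ is nonsingular $\Pi$-almost surely. We have $\Pi_n(B)=\Lambda[B]/\Lambda[\mathbb B]$ and, given the design, $\mathrm E\,\Lambda[B]=\Pi(B)$. Constants $C$ may change from line to line. "With high probability" means with probability tending to one.

## A Sufficient Conditions

**Lemma A.1.** *Let $A,A'\in\mathcal L$, and let $S$ range over diagonal sign matrices. With constants depending only on $D$:*

1. $h(AA^{\mathsf T},I)\asymp1\wedge|AA^{\mathsf T}-I|\gtrsim1\wedge\min_S|A-S|$;
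2. $\mathrm{KL}(I\,\|\,AA^{\mathsf T})\le|A-I|^2+|A^{-1}-I|^2$ *if $A$ is nonsingular;*
3. $h(I+AA^{\mathsf T},I+A'A'^{\mathsf T})\le|A-A'|$.

*Proof.* The Hellinger affinity is $\prod_j\{2\sqrt{x_j}/(1+x_j)\}^{1/2}$ over the eigenvalues $x_j$ of $AA^{\mathsf T}$. This gives the equivalence in (1). The inequality follows because the Cholesky map is Lipschitz near $I$.

The two Kullback–Leibler divergences sum to $\frac12|A^{\mathsf T}-A^{-1}|^2$, which gives (2).

For (3), write the laws as mixtures of $\mathcal N(Az,I)$ and $\mathcal N(A'z,I)$ over a standard normal $z$. By joint convexity, $h^2\le\mathrm E|(A-A')z|^2/4$. ∎

In the next two lemmas the design is fixed and every $L_0(t_i)$ is nonsingular. The first is standard.

**Lemma A.2.** *If $\Pi(G)>0$ and $M\sum_i\mathrm{KL}_i\le b$ on $G$, then $\mathrm P(\Lambda[\mathbb B]<\Pi(G)e^{-x})\le(b+1)/x$ for $x>0$.*

*Proof.* Since $\mathrm E(\log\Lambda)^+\le1$, we have $\mathrm E(\log\Lambda)^-\le b+1$ on $G$. Apply Jensen's inequality under $\Pi(\cdot\mid G)$, and then Markov's inequality. ∎

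**Lemma A.3.** *Put $r_n(\varepsilon)^2=n^{-1}\sum_i1\wedge\varepsilon^2|R(t_i)|^2$. If $L_0$ is in the support and $1\vee\phi(\varepsilon)\le n\varepsilon^2$, then for some $C=C(D)$,*
$$\mathrm E\,\Pi_n\big(d_n>C(\varepsilon+r_n(\varepsilon))\big)\le\mathrm P\big(\Lambda[\mathbb B]<e^{-n\varepsilon^2}\big)+3e^{-n\varepsilon^2}.$$

*Proof.* We use two published results.

- By Theorem 2.1 of van der Vaart and van Zanten (2008), a set of prior mass at least $1-e^{-2n\varepsilon^2}$ is covered by at most $e^{12n\varepsilon^2}$ balls of radius $3\varepsilon$.
- Let two $n$-fold product laws $P_0,P_1$ have root average squared Hellinger distance $d$. There is a test with errors at most $e^{-cnd^2}$ under $P_0$ and under every product law within $d/18$ of $P_1$, where $c>0$ is universal. This is due to Birgé; see Lemma 2 of Ghosal and van der Vaart (2007).

Multiply the first trial at $t_i$ by $R(t_i)$ and add independent standard normal noise. Under $L$, the result has law $\mathcal N(0,I+A_iA_i^{\mathsf T})$. Let $\tilde d$ be the distance between these smoothed laws. By Lemma A.1, $\tilde d(L,L_0)\gtrsim d_n(L,L_0)$, and each covering ball has $\tilde d$-diameter at most $6r_n(\varepsilon)$.

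Let $B=\{d_n>C(\varepsilon+r_n(\varepsilon))\}$ with $C$ large. Every ball meeting $B$ then has a test with errors at most $e^{-13n\varepsilon^2}$. The maximum $\psi$ of these tests satisfies $\mathrm E\psi\le e^{-n\varepsilon^2}$ and $\mathrm E(1-\psi)\Lambda[B]\le2e^{-2n\varepsilon^2}$. The claim follows. ∎

On the shifted grid, $\mathrm E\,n^{-1}\sum_if(t_i)=\int f$ for every $f\ge0$.

**Proof of Theorem 4.1(1).** We follow the approach of Schwartz (1965). For $a>0$, take a ball $G$ around the Cholesky factor of $\Sigma_0+aI$, small enough that $\Sigma_0\preceq\Sigma\preceq\Sigma_0+2aI$ on $G$. Then $\Pi(G)>0$, and on $G$,
$$\mathrm{KL}_i\le\tfrac D2\log(1+2a|R(t_i)|^2).$$
By the hypothesis and dominated convergence, $\int\log(1+2a|R|^2)\to0$ as $a\to0$. Apply Lemma A.2, average over $u$, and let $n\to\infty$ and then $a\to0$. This gives $\mathrm P(\Lambda[\mathbb B]<e^{-n\varepsilon^2})\to0$ for each fixed $\varepsilon$. Also, $\mathrm E\,r_n(\varepsilon)^2=\int1\wedge\varepsilon^2|R|^2\to0$ as $\varepsilon\to0$. Lemma A.3 now gives consistency. ∎

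**Proof of Theorem 3.1(1).** Here $|R(t)|\le C\exp(t^{-\beta})$. Substitute this bound in the two design averages above. The resulting functions decrease in $t$, so their averages on the regular grid are at most their integrals. The integrals are finite for $\beta<1$, and the same proof applies. ∎

**Proof of Theorem 4.2(1).** Choose $g\in\mathbb H$ with $\|I+g-L_0\|<\varepsilon_n$ that attains the infimum in $\phi(\varepsilon_n)$ to within one. Put
$$G=\{\|W-(1-2\varepsilon_n)g\|<\varepsilon_n\}.$$
The Cameron–Martin bound $\mathrm P(\|W-v\|<\varepsilon)\ge e^{-\|v\|_{\mathbb H}^2/2}\,\mathrm P(\|W\|<\varepsilon)$ gives $\Pi(G)\ge e^{-2n\varepsilon_n^2}$.

On $G$, the factor $L$ is within $2\varepsilon_n$ of $(1-2\varepsilon_n)L_0+2\varepsilon_nI$. Hence $\|L-L_0\|\lesssim\varepsilon_n$ and $l_{jj}\ge(1-2\varepsilon_n)l_{0,jj}$. For large $n$ this implies $|L^{-1}|\lesssim1/\det L_0$. Lemma A.1(2) gives
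$$\mathrm{KL}_i\lesssim\varepsilon_n^2/\det\Sigma_0(t_i).$$

Put $\bar\varepsilon=K_n^{1/2}\varepsilon_n$. Lemma A.2, averaged over $u$, gives $\mathrm P(\Lambda[\mathbb B]<e^{-n\bar\varepsilon^2})=O(1/K_n)$. Since $\int|R|^2<\infty$, we have $r_n(\bar\varepsilon)=O_P(\bar\varepsilon)$. Apply Lemma A.3 at $\bar\varepsilon$. ∎

## B Necessary Conditions

**Lemma B.1.** *Fix $n,\delta,\varepsilon$ and $W$. Replace $W$ by $W+V$, where $V$ is an independent centered Gaussian element. As $\mathrm E\|V\|\to0$, the lower limit of $\mathrm E\,\Pi_n(d_n>\delta)$ is at least its original value, and the upper limit of $\phi(\varepsilon)$ is at most its original value.*

*Proof.* Fix the offset, and let $p_L$ be the density of the data. For bounded continuous $f$, the map $L\mapsto f(d_n)p_L\in L^1$ is bounded. It is continuous wherever all $L(t_i)$ are nonsingular. So the numerator and the denominator of the posterior mean of $f(d_n)$ converge in $L^1$, and their ratio converges in probability. Average over the offset, and let $f$ increase to the indicator of $(\delta,\infty)$.

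For $\phi$, adding $V$ enlarges the RKHS without increasing norms, and $\liminf\mathrm P(\|W+V\|<\varepsilon)\ge\mathrm P(\|W\|<\varepsilon)$. ∎

Both priors below are sums of independent Gaussian terms of finite rank. List the monomial matrices $t^re_ae_b^{\mathsf T}$, $a\ge b$, as $p_1,p_2,\dots$. At stage $k$ we add a small Gaussian multiple of $p_k$, and possibly another small term. We then find $n_k>n_{k-1}$ at which strict inequalities of the form
$$\mathrm E\,\Pi_{n_k}(d_{n_k}>\delta)>1-1/k\qquad\text{and, if needed,}\qquad\phi(\varepsilon)<n_k\varepsilon^2$$
hold. By Lemma B.1, they survive if all later terms have sufficiently small total expected norm, which we arrange inductively. The series converges, and its RKHS contains every $p_k$. The limiting prior is therefore fully supported. It remains to carry out one stage of each construction.

**Proof of Theorem 4.1(2).** Some diagonal entry $\sigma_0=l_{0,jj}$ has $\int\log\sigma_0=-\infty$. Put $\Psi(t)=(1+t)L_0(t)$, and start from $W=\xi_1I+\xi_2\Psi$ with independent standard normal coefficients. At every stage, the prior has a nondegenerate Gaussian density on $\mathcal V=\mathbb R\Psi+\mathcal P$. Here $\mathcal P$ is a finite-dimensional space of polynomial matrices containing $I$. We show that $\mathrm E\,\Pi_n(d_n>c_D)\to1$ for every such prior.

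*Likelihood bounds.* Let $Z_i$ be the $D\times M$ data matrix at $t_i$ multiplied by $R(t_i)$. Its entries are standard normal, and
$$\Lambda(L)=\prod_ie^{|Z_i|^2/2}\,|\det A_i|^{-M}e^{-|A_i^{-1}Z_i|^2/2}.$$
Let $\zeta_i$ be the least singular value of $Z_i$. Then $|A_i^{-1}Z_i|\ge\zeta_i|A_i^{-1}|$ and $\mathrm E\log(1+1/\zeta_i)<\infty$. Apply
$$s^{-M}e^{-\zeta^2/(2s^2)}\le C(1+1/\zeta)^M(1+s)^{-M}$$
to each singular value $s$ of $A_i$. By the law of large numbers, with high probability,
$$\Lambda(L)\le e^{Cn}\prod_i(1+|A_i|)^{-M}\quad\text{for all }L.\tag{B.1}$$

Let $\mathcal K_n=\{v\in\mathcal V:\ |A_i(v)|\le1/2\text{ for all }i\}$. These sets have positive volume. They are uniformly bounded for large $n$, since $|v(t_i)|\le\|L_0\|/2$ and $\mathcal V$ has finite dimension. On $\Psi+\mathcal K_n$, all singular values of every $A_i$ lie in $[1/2,5/2]$. Hence, with high probability,
$$\Lambda[\mathbb B]\ge e^{-Cn}\operatorname{vol}(\mathcal K_n).\tag{B.2}$$

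*Volume comparison.* Partition $\mathcal L$ into congruent cubes of diameter $1/2$. If we prescribe a cube for each $A_i(L)$, then $L$ is confined to a translate of $\mathcal K_n$. The suprema of $(1+|A|)^{-M+1/2}$ over the cubes are summable, because $M-1/2>q$. Therefore
$$\int_{\mathcal V}\prod_i(1+|A_i|)^{-M+1/2}\,dL\le C^n\operatorname{vol}(\mathcal K_n).$$
Put $\Phi_n(L)=n^{-1}\sum_i\log(1+|A_i|)$. Together with (B.1) and (B.2), this gives $\Pi_n(\Phi_n>K)\le e^{Cn-Kn/2}$ with high probability. Fix $K>2C$.

*Identification of the limit.* Consider any sequence of designs and any $L_n\in\mathcal V$ with $\Phi_n(L_n)\le K$. Let $f_n$ be the $(j,j)$ entry of $L_n$. The sequence $f_n$ is bounded. Otherwise, $f_n/\|f_n\|$ would have a nonzero limit along a subsequence with $\|f_n\|\to\infty$, and this would force $\Phi_n\to\infty$.

Any subsequential limit has the form $f=c(1+t)\sigma_0+p$ with $p$ a polynomial. Riemann sums on finite unions of closed intervals in $\{\sigma_0>0\}$ give $\int\log(1+|f|/\sigma_0)\le K$. Thus $\log(1+|p|/\sigma_0)$ is integrable. If $p\not\equiv0$, then
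$$\log(1/\sigma_0)\le\log(1+|p|/\sigma_0)-\log|p|$$
has an integrable right side, which is a contradiction. So $f=c(1+t)\sigma_0$. By Lemma A.1(1),
$$\liminf_n d_n^2(L_n,L_0)\gtrsim\inf_{c\ge0}\int_0^11\wedge\big(c(1+t)-1\big)^2dt>0,$$
with a constant depending only on $D$. ∎

**Proof of Theorem 4.2(2).** Choose $a$ so that $w=|Re_a|^2$ is not integrable. Start from $W=\xi(L_0-I)$. At stage $k$, let the current $W$ have rank $d$. We construct an arbitrarily small $V$, a large $n$, and $\varepsilon\in[n^{-1/2},1/k]$ such that the prior $I+W+V$ satisfies
$$\phi(\varepsilon)<n\varepsilon^2,\qquad \mathrm E\,\Pi_n(d_n>k\varepsilon)>1-1/k.\tag{B.3}$$
This suffices: use these values of $\varepsilon$ and $K_{n_k}=k$ along the subsequence, and any admissible rate elsewhere. The lower bound compares prior masses, as in Castillo (2008).

*Construction.* The numbers $x_N=\operatorname{Leb}\{|R|>e^N\}$ are summable, since $\log^+|R|$ is integrable. Hence $x_NN\log N\to0$ along a subsequence. Let $N\to\infty$ along it, and put $n=\lceil N\log N\rceil$. Then $\max_i|R(t_i)|\le e^N$ with high probability.

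Fix a large $J$. Choose a finite union of closed intervals on which $L_0$ is nonsingular and over which $\int w>J$. For large $N$, it contains $N$ disjoint intervals, called *blocks*, each with $\int w=J/N$. Let $\psi_b$ be the tent function of height one on block $b$. With independent standard normal $\xi_b$, put
$$V=\tau\sum_{b=1}^N\xi_b\psi_b\,e_ae_1^{\mathsf T},\qquad\tau^2=\frac N{nJ}.$$
Then $\mathrm E\|V\|\le2J^{-1/2}$.

For $t_i$ in block $b$, set $a_i=\tau\psi_b(t_i)w(t_i)^{1/2}$, and set $a_i=0$ outside the blocks. The function $w$ is continuous and positive on the chosen intervals, and each block contains order $\log N$ design points. Hence $\max_ia_i\to0$, and the sum of $a_i^2$ over a block tends to $1/3$, uniformly in the block and the offset.

*Concentration function.* Let $\varepsilon=2\tau\sqrt{2\log J}$. Then $\mathrm P(\|V\|<\varepsilon/2)\ge(1-1/J)^N$. Since $L_0-I$ lies in the RKHS of $W$, for large $N$,
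$$\phi(\varepsilon)\le O(\log(1/\varepsilon))+2N/J<8N(\log J)/J=n\varepsilon^2.$$

*Denominator.* The event $\{\|I+W-L_0\|\le e^{-2N},\ \max_b|\xi_b|\le1\}$ has probability at least $e^{-(2d+1)N}$ for large $N$. On it, $|A_i-I|\le a_i+e^{-N}$, so $\sum_i\mathrm{KL}_i\le4N$ by Lemma A.1(2). Put $C_1=2d+1+20kM$. Lemma A.2 gives $\Lambda[\mathbb B]\ge e^{-C_1N}$ with probability at least $1-1/(2k)$ for large $N$. The constant $C_1$ does not depend on $J$.

*Numerator.* Condition on $W$. In block $b$ we have $A_i=A_i^0+\xi_ba_iU_i$, where $A_i^0$ is fixed and $|U_i|=1$. Let $\eta$ be small and $a_i>0$. By Lemma A.1(1), the event $h_i\le\eta a_i$ confines $\xi_b$ to $2^D$ intervals of length $O(\eta)$. Its probability is thus at most $C\eta$.

By Markov's inequality, such indices carry at most half of the block's $\sum a_i^2$, except with probability $2C\eta$. Outside that exception, the block contributes more than $\eta^2/8$ to $nd_n^2$. The blocks are independent given $W$, so
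$$\Pi(nd_n^2\le\eta^2N/16)\le2^N(2C\eta)^{N/2}\le e^{-2C_1N}$$
for an $\eta$ depending only on $C_1$ and $D$. It follows that
$$\mathrm E\,\Pi_n(nd_n^2\le\eta^2N/16)\le1/(2k)+e^{-C_1N}.$$
Choose $J$ with $J/\log J>128k^2/\eta^2$, and then choose $N$ large. This proves (B.3). ∎

## C The Squared Exponential Posterior

This section proves Theorem 3.1(2).

### C.1 Preliminaries

Write $\sigma=l_{11}$ and $\lambda=\log n$. If $k\sim\alpha m$, then $k!$, $k^k$ and $\lambda^k$ are all $n^{\alpha+o(1)}$, while $C^k=n^{o(1)}$. Fix a small $\delta\in(0,\beta-1)$ and set
$$\alpha=\frac{2\beta-1-2\delta}{1+2\theta},\qquad k=\lfloor\alpha m\rfloor,\qquad\eta=e^{-\lambda^3}.$$

Expanding the kernel gives
$$\sigma(z)=\sqrt\gamma\,e^{-z^2/(2\rho^2)}f(z),\qquad f(z)=\sum_{j\ge0}\frac{X_jz^j}{\rho^j\sqrt{j!}},$$
with independent $X_j\sim\mathcal N(\mu_j,1)$. The means represent the constant function one. They are bounded, since $\mu_{2r}=\gamma^{-1/2}\sqrt{(2r)!}/(2^rr!)$ and $\mu_{2r+1}=0$. Put $Q=\sum_j4^{-j}X_j^2$. By the Cauchy–Schwarz inequality,
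$$|\sigma(z)|\le C\sqrt Q\,e^{C|z|^2},\qquad z\in\mathbb C.\tag{C.1}$$

Let $s_i^2$ be the sum of squares of the first coordinates at $t_i$, and put $\chi_i=s_i/\sigma_0(t_i)$. Define $t_*$ by $\sigma_0(t_*)=e^{-m}$, so that $t_*\to0$ and $t_*=\lambda^{-\theta+o(1)}$. We work on the high probability event
$$n^{-2}\le\chi_i\le\lambda\ \text{ for all }i,\qquad\sum_{t_*\le t_i\le2t_*}\chi_i^2\ge nt_*/2.\tag{C.2}$$
Up to a constant, the likelihood of the first coordinates is
$$\ell(\sigma)=e^{-T/2}\prod_i|\sigma(t_i)|^{-M},\qquad T=\sum_i\frac{s_i^2}{\sigma(t_i)^2}.$$

Call $t_i$ *pinned* if $|\sigma(t_i)|\le\eta$, and let $\nu(\sigma)$ be the number of pinned points. Put $b=\max(M-1,1)$ and $\Gamma_j=b\sum_{i\le j}t_i^{-\beta}$. Since $\beta>1$, we have $\Gamma_j\le Cn^\beta$. The gain from pinning is described by
$$\int_{-\eta}^{\eta}|x|^{-M}e^{-s_i^2/(4x^2)}dx\le e^{bt_i^{-\beta}+C\lambda}\quad(i\le n),\qquad\int_{s_i}^\eta x^{-M}dx\ge e^{bt_i^{-\beta}-C\lambda}\quad(i\le k).\tag{C.3}$$
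For $M\ge2$, these follow by comparison with $s_i^{1-M}$. For $M=1$, the first integral is at most $C+2\log^+(\eta/s_i)$ and the second equals $\log(\eta/s_i)$.

We also use an interpolation bound. Suppose a polynomial $p$ of degree less than $j=O(m)$ takes values $O(\eta)$ at $j$ design points. These points are at least $1/n$ apart, so Lagrange's formula gives
$$|p(z)|\le\eta e^{C\lambda^2}\le\sqrt\eta,\qquad|z|\le\sqrt j.\tag{C.4}$$

### C.2 Bounds on the marginal likelihood

**Lemma C.1.** *For $0\le j\le n$,*
$$\int_{\{\nu=j\}}e^{(Q+T)/4}\,\ell\,d\Pi\le\exp(\Gamma_j+Cn\lambda^3+Cj^2\lambda).$$

*Proof.* Fix the set of pinned points. The measure $e^{Q/4}d\Pi$ has finite mass. After normalization, it makes the $X_r$ independent normals with variances at least one.

Given $(X_r)_{r\ge j}$, the values of $\sigma$ at the $j$ points are an affine function of $X_0,\dots,X_{j-1}$. By the Vandermonde formula, its determinant has modulus at least $e^{-Cj^2\lambda}$. So these values have joint density at most $e^{Cj^2\lambda}$.

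Integrate the pinned factors using (C.3), and bound each other factor by $\eta^{-M}$. The sum of $bt_i^{-\beta}$ over any $j$ points is at most $\Gamma_j$. Finally, sum over at most $2^n$ sets. ∎

**Lemma C.2.** *There is a set $G$ of paths on which $T\le n^{\beta-\delta+o(1)}$ and for which*
$$\int_G\ell\,d\Pi\ge\exp(\Gamma_k-n^{\beta-\delta+o(1)}).$$

*Proof.* Put $H=n^{(\beta-\delta)/2}$, and define $G$ by
$$X_k\in[H,H+1],\qquad|X_j|\le j\ \ (j>k),\qquad\sigma(t_i)\in[s_i,\eta]\ \ (i\le k).$$
Write $f=p+\omega g$, where $\omega(z)=\prod_{i\le k}(z-t_i)$ and $p$ interpolates $f$ at $t_1,\dots,t_k$. Then $g(z)$ is the divided difference of $f$ at $t_1,\dots,t_k,z$. For $|z|\le1$, the corresponding divided difference of the $j$th power has modulus at most $\binom jk\le2^j$. Hence, on $G$,
$$g(z)=\frac{X_k+O(3^k)}{\rho^k\sqrt{k!}},\qquad|g(z)|=n^{(\beta-\delta-\alpha)/2+o(1)}\qquad(|z|\le1).$$

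For $i>k$ we have $\omega(t_i)\ge t_i^k\,k!/(k+1)^k\ge(t_i/e)^k$. By (C.4), $p$ is negligible at these points. Therefore
$$n^{(\beta-\delta-\alpha)/2-o(1)}t_i^k\le|\sigma(t_i)|\le n^C\qquad(i>k).$$

Next, $\sup_t\sigma_0(t)t^{-k}\le n^{\theta\alpha+o(1)}$. For $M\ge2$, the supremum is $(k/(e\beta))^{k/\beta}$. For $M=1$, use $\sigma_0(t)\le C_B\exp(-t^{-B})$ with $B$ arbitrarily large. Consequently,
$$T\le k+n^{1-\beta+\delta+(1+2\theta)\alpha+o(1)}=n^{\beta-\delta+o(1)}.$$

On the unit disc, $|f|\le C^kH/\sqrt{k!}$. Cauchy's estimate gives $|X_r|\le C^kH$ for $r\le k$. So the prior density of $(X_0,\dots,X_k)$ is at least $\exp(-n^{\beta-\delta+o(1)})$ on $G$. The conditions on $(X_j)_{j>k}$ have probability tending to one.

Change variables from $X_0,\dots,X_{k-1}$ to $\sigma(t_1),\dots,\sigma(t_k)$. By Hadamard's inequality, the determinant of this map has modulus at most $\gamma^{k/2}$. Integrating with (C.3) proves the claim, since $n\lambda\le n^{\beta-\delta}$ for large $n$. ∎

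We now account for the other coordinates. Write $\Lambda=\Lambda'\,\ell(\sigma)/\ell(\sigma_0)$, where $\Lambda'$ is their conditional likelihood ratio given the first coordinates. Under $L$, their conditional law in one trial is $\mathcal N(l\,y_1/\sigma,\ L'L'^{\mathsf T})$. Here $l$ is the rest of the first column of $L$, and $L'$ is its lower right block.

Restrict $(l,L')$ to a fixed small ball around its true value. This event is independent of $\sigma$ and has positive prior mass. With high probability, $\log\Lambda'\ge-C(n+T)$ throughout it, because the true lower block is uniformly nonsingular. So Lemma C.2 also bounds $\int\ell\Lambda'\,d\Pi$ from below.

In the other direction, $\Lambda'$ has conditional mean one. By Markov's inequality, for any set $B$ of paths $\sigma$ determined by the first coordinates, with high probability,
$$\Pi_n(B)\le\exp(-\Gamma_k+n^{\beta-\delta+o(1)})\int_B\ell\,d\Pi.\tag{C.5}$$

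### C.3 The number of pinned points

**Lemma C.3.** *Fix $a>0$ and let $j=\lfloor am\rfloor$. Suppose $Q+T\le n^{\beta+2}$ and $\nu(\sigma)\ge j$. Then, for large $n$, all pinned points lie in $[0,t_*]$. Choose $j$ of them, and write $\sigma=p+\omega g$, where $\omega$ is the monic polynomial with these roots and $p$ interpolates $\sigma$ there. For some design point $t^\circ\in[t_*,2t_*]$,*
$$n^{1/2+\theta a-o(1)}T^{-1/2}\le|g(t^\circ)|\le\max_{|z|\le\sqrt j}|g(z)|\le n^{-a/2+o(1)}(1+Q)^{1/2}.$$

*Proof.* At a pinned point, $s_i\le\eta\sqrt T$. Thus $\sigma_0(t_i)\le n^C\eta<e^{-m}$, which gives $t_i\le t_*$.

On $|z|=\sqrt j$ we have $|\omega|\ge(\sqrt j/2)^j$. The upper bound follows from (C.1), (C.4) and the maximum principle.

Let $t^\circ$ maximize $|\sigma|$ over the design points in $[t_*,2t_*]$. By (C.2),
$$\sigma(t^\circ)^2\ge e^{-2m}nt_*/(2T).$$
So $p(t^\circ)$ is negligible. Since $|\omega(t^\circ)|\le(2t_*)^j=n^{-\theta a+o(1)}$, the lower bound follows. ∎

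We apply Lemma C.1 and (C.5) three times.

First, the set $\{Q+T>n^{\beta+2}\}$ has negligible posterior mass, because the exponent in Lemma C.1 is $o(n^{\beta+2})$. Outside this set, the two bounds of Lemma C.3 are incompatible for $a=2\beta+4$. So we may assume $\nu=O(m)$.

Second, for $\nu=O(m)$ the exponent in Lemma C.1 is $O(n^\beta)$. Hence $\{Q+T>n^\beta\lambda\}$ is negligible.

Third, $\{\nu<k\}$ is negligible, because
$$\Gamma_k-\Gamma_{k-1}=b(n/k)^\beta=n^{\beta-o(1)}$$
dominates both $n^{\beta-\delta+o(1)}$ and $n\lambda^3$.

The posterior thus concentrates on paths with $\nu\ge k$ and $Q+T\le n^\beta\lambda$. Apply Lemma C.3 with $a=\alpha$, and use the identity
$$\kappa=(\beta-\alpha_*)/2=(1-\beta)/2+\theta\alpha_*.$$
Every such path satisfies, for large $n$,
$$n^{\kappa-2\delta}\le|g(t^\circ)|\le\max_{|z|\le\sqrt k}|g(z)|\le n^{\kappa+2\delta}.\tag{C.6}$$

### C.4 The shape of the posterior

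In this subsection, constants do not depend on $\delta$. Put $r=k^{1/4}$, and let $z_1,\dots,z_N$ be the zeros of $g$ in the disc $|z-t^\circ|<r$. Jensen's formula on $|z-t^\circ|\le\sqrt k/2$, together with (C.6), gives
$$N\log(r/2)\le4\delta\lambda,\qquad\text{so that}\qquad N\le C\delta m.$$

Let $B$ be the Blaschke product with these zeros for the disc of radius $r$. The function $U=\log(n^{\kappa+2\delta}|B/g|)$ is nonnegative and harmonic on that disc, and $U(t^\circ)\le4\delta\lambda$. By Harnack's inequality,
$$U(t)=U(t^\circ)+O(\lambda/r)=U(t^\circ)+o(m),\qquad t\in[0,1].$$

On $[0,1]$, the $j$th Blaschke factor has modulus comparable to
$$\frac{|t-z_j|}{1+|z_j|}\cdot\frac{1+|z_j|}r.$$
The second factors do not depend on $t$, and their logarithms sum to $O(N\log r)=O(\delta\lambda)$. Discard the at most $3N$ design points within $1/n$ of a zero. Over the remaining points,
$$\frac1n\sum_i\Big|\log\frac{|t_i-z_j|}{1+|z_j|}\Big|\le C\quad\text{for every }j.$$
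It follows that $\log|g(t_i)|=c\lambda+e_i$, where $|c-\kappa|\le C\delta$ and $n^{-1}\sum_i|e_i|\le C\delta m$ over those points.

The roots of $\omega$ lie in $[0,t_*]$, and $t_*\to0$. Hence, uniformly over $t_i\ge\delta$,
$$\log|\omega(t_i)|=k\log t_i+o(m)=\alpha_*m\log t_i+O\big(\delta\log(1/\delta)\,m\big).$$
By Markov's inequality,
$$\big|\log|\omega(t_i)g(t_i)|-c\lambda-\alpha_*m\log t_i\big|\le C\sqrt\delta\,m$$
for all but $C\sqrt\delta\,n$ indices. At these indices $p$ is negligible by (C.4). Since $\delta$ can be taken arbitrarily small, (2) follows.

It remains to bound $d_n$. Whatever the value of $c$, the inequality $|c\lambda+\alpha_*m\log t|\le2\varepsilon m$ confines $t\in(0,1]$ to an interval of length $O(\varepsilon)$. Remove this interval, the interval $[0,\varepsilon]$, and the exceptional points in (2). At every remaining design point,
$$\big|\log|\sigma(t_i)/\sigma_0(t_i)|\big|\ge\varepsilon m-|\log\sigma_0(\varepsilon)|\to\infty.$$
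The squared Hellinger distance between the first marginals therefore tends to $2$, uniformly over these points. It is a lower bound for $h_i^2$. So $d_n^2\ge2-O(\varepsilon)-o(1)$ on the event (2), which completes the proof. ∎
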